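# ADVERSARIAL MASK FAITHFULNESS FORBIDS SELECTIVE CONTROL IN HEAVY SUPERPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter decomposition allows more components than dimensions so that it can separate mechanisms held in superposition. It validates those components by ablating them adversarially. We determine when these two aims are compatible, on a $d\times d$ associative memory that stores $n$ random facts and uses one fact per input. If each adversarial mask is shared by $B$ inputs, the threshold is
$$n\asymp d\sqrt{\min(B,d)}.$$
Below it, every near-minimal faithful decomposition can erase any chosen set of facts and preserve the rest, with few exceptions. Above it, no faithful decomposition with $o(n)$ active components can erase a typical set better than chance by bounded coefficient edits. This impossibility holds for every weight matrix, any number of components, and components of any rank. Testing all masks therefore limits control to order $d$ facts, and no amount of sharing goes beyond order $d^{3/2}$, although the memory holds nearly $d^2$. We also show that the minimum number of active rank-one components has three phases: $1$, then $\sqrt{n/d}$ up to logarithms, then $(1-o(1))d$. Under random masks, near-minimal decompositions keep control of typical sets almost up to storage capacity.

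## 1 INTRODUCTION

Parameter decomposition (PD) splits a weight matrix into gated components and asks that few gates be open on each input (Braun et al., 2025; Bushnaq et al., 2025; 2026). Components with closed gates should be removable in any combination. Stochastic PD (SPD) tests this with random masks. Adversarial PD (VPD) tests it with optimized masks, which can be shared across a batch (Vigouroux & Sharkey, 2026). Bushnaq et al. (2026, Section 7.3) leave open how much adversarial robustness should be required.

Anonymous (2026) connected this test to model editing. For an identity weight on dense sign inputs, they proved that all sparsest faithful decompositions tie behaviors together. They also proved that control returns when inputs use one behavior at a time. Their task has $d$ behaviors in $d$ dimensions. We ask what happens when behaviors outnumber dimensions, which is the case that overcomplete decompositions are designed for.

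We find that the test itself has a capacity. Below $d\sqrt{\min(B,d)}$ facts, faithfulness and minimality together imply selective control. Above that scale, faithfulness excludes control for every sparse decomposition, optimal or not (Theorem 1). At a second threshold, the sparsest faithful decomposition becomes asymptotically as dense as an ungated singular value decomposition (Theorem 2). When all masks are tested, the obstruction persists even if only the top prediction must be kept (Theorem 3). Random masks avoid it (Proposition 1).

| Masks tested | Facts that a sparse faithful decomposition can control |
|---|---|
| All masks, separately on each input | order $d$ |
| Adversarial, shared by $B\le d$ inputs | order $d\sqrt B$ |
| Adversarial, shared by $B\ge d$ inputs | order $d^{3/2}$ |
| Independent uniform | at least $d^2/\log^3 d$ |

**Scope.** Each input uses exactly one fact, so co-activity plays no role. The network also has a natural decomposition with one component per fact, and subtracting those components erases typical sets of facts. The obstruction comes from requiring the decomposition to pass the mask test.

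## 2 SETUP: SUPERPOSED FACTS, SHARED MASKS, AND CONTROL

**Task.** Keys $x_1,\dots,x_n$ and values $y_1,\dots,y_n$ are independent $N(0,I_d/d)$ vectors. They form the rows of $X,Y\in\mathbb R^{n\times d}$. On fact $a$, a weight $W\in\mathbb R^{d\times d}$ produces the logits $YWx_a$. We say that $W$ *stores the facts* if
$$\|YWx_a-e_a\|_\infty\le 1/9\qquad\text{for all }a.$$
The *load* is $\rho=n/d$. Throughout, $d\to\infty$ and $1\le\rho\le d/\log^3d$. In this range the *Hebbian* weight $W=\sum_a y_ax_a^\top$ stores the facts with high probability (Lemma 1).

We write $f\ll g$ for $f/g\to0$, $|\cdot|$ for the Euclidean norm, and $\operatorname{avg}$ for a uniform average. The constants $c,K>0$ may change between lines and depend only on their subscripts.

**Atoms and gates.** A decomposition consists of atoms $A_1,\dots,A_C$ of rank at most one with $\sum_iA_i=W$, together with gates $g_i(a)\in[0,1]$. The capacity $C$ is unrestricted. Atoms and gates may depend arbitrarily on $X$ and $Y$. Put
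$$h_i(a)=1-g_i(a),\qquad p_i=\operatorname{avg}_a g_i(a),\qquad k=\operatorname{avg}_a\#\{i:g_i(a)>0\}.$$
The gate count $k$ is the objective of Anonymous (2026), and $\sum_ip_i\le k$. The *native* decomposition of the Hebbian weight has $A_i=y_ix_i^\top$ and $g_i(a)=\mathbf 1[i=a]$, so $k=1$.

**Shared masks.** A *source* $t\in[0,1]^C$ sets the mask of atom $i$ on fact $a$ to $1-t_ih_i(a)\in[g_i(a),1]$. It subtracts from $Wx_a$ the vector
$$\Delta_a(t)=\sum_i t_ih_i(a)A_ix_a .$$
Let $S$ be a uniformly random set of $B$ facts, where $1\le B\le n$. Define
$$L_B^2=\mathbb E_S\sup_{t\in[0,1]^C}\ \operatorname{avg}_{a\in S}\|Y\Delta_a(t)\|_\infty^2,\qquad b=\min(B,d). \tag{1}$$
Fix $\varepsilon\in(0,1/10]$. A decomposition is *$B$-faithful* if $L_B\le\varepsilon$. The case $B=1$ is all-mask faithfulness with tolerance $\varepsilon$. At $B=n$, a single source must serve the whole data set.

Let $k_B^*$ be the least gate count of a $B$-faithful decomposition. The singular value decomposition with all gates open gives $k_B^*\le d$.

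**Edits and control.** A coefficient edit is $W'=W-\sum_iw_iA_i$. After the edit, fact $a$ is

- *preserved* if $\|YW'x_a-e_a\|_\infty\le1/3$;
- *erased* if $\|YW'x_a\|_\infty\le1/3$.

Given a set $F\subseteq[n]$ to forget, a fact is *handled* if it lies in $F$ and is erased, or lies outside $F$ and is preserved. Let $\mathrm{Ctrl}_R(F)$ be the largest fraction of facts handled by one edit $w\in[-R,R]^C$. Doing nothing already scores about $1/2$ on a typical $F$.

## 3 SELECTIVE CONTROL HAS A THRESHOLD

**Theorem 1 (Control threshold).** *The following hold with high probability over $X$ and $Y$.*

*(i) Let $n\ll d\sqrt b$ and let $W$ be Hebbian. The native decomposition is $B$-faithful. Every $B$-faithful decomposition with $k\le1+\xi$ satisfies*
$$\mathrm{Ctrl}_1(F)\ge1-\xi-104\,\varepsilon^2\qquad\text{for every }F\subseteq[n].$$

*(ii) Let $n\gg d\sqrt b$. Fix $R,\eta>0$ and a sequence $k_0\ll n$. For every $W$, every $B$-faithful decomposition with $k\le k_0$ satisfies*
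$$\mathrm{Ctrl}_R(F)\le\tfrac12+\eta$$
*for all but a fraction $e^{-c_\eta n}$ of the sets $F$. This remains true for atoms of arbitrary rank, and for atoms that do not sum to $W$.*

Each part covers every optimum in its regime, because $k_B^*\le1$ in (i) and $k_B^*\le d\ll n$ in (ii). There is no logarithmic gap between the regimes.

The proof is in Appendices B and D. Its main step shows that atoms whose gates are often closed must obey
$$\sum_{i:\,p_i\le1/2}\|A_i\|_F\ \le\ K\,L_B\,d\sqrt{\min(B,d)}, \tag{2}$$
whereas controlling $n$ facts requires total norm of order $n$.

The two terms in the minimum come from different attacks. The first aligns the interference of closed atoms on the $B$ sampled inputs. The second raises one fixed logit on an entire half-space of keys, so sharing cannot weaken it.

The bound in the first row of the table is also attained. If $n\le d$ and $x_a^*$ is a dual basis to the keys, then $\sum_ay_ax_a^{*\top}$ stores the facts. Its summands form a decomposition with $k=1$ and $L_1=0$ that can erase any set.

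### 3.1 KEEPING THE TOP PREDICTION IS ALREADY TOO STRONG

A softmax or a threshold can hide changes in the logits. When all masks are tested, this does not remove the obstruction. Call a decomposition *prediction-faithful* if, for at least $3/4$ of the facts $a$, logit $a$ is a largest logit under every allowed mask. Theorem 3 in Section 4 shows that this requirement alone forbids control once $n\gg d$.

For every $B$, Theorem 1(ii) also holds for a weight that stores the facts when the error in (1) is measured after a ReLU with fixed bias (Remark 1).

### 3.2 RANDOM MASKS RESTORE CONTROL

Let $L_{\rm rand}^2=\mathbb E_t\operatorname{avg}_a\|Y\Delta_a(t)\|_\infty^2$, with $t$ uniform on $[0,1]^C$ as in SPD.

**Proposition 1 (Random masks).** *Let $W$ be Hebbian and let $d\le n\le d^2/\log^3d$. With high probability, the native decomposition has $L_{\rm rand}=o(1)$, and every decomposition with $L_{\rm rand}\le\varepsilon$ and $k\le1+\xi$ satisfies*
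$$\operatorname{avg}_{F\subseteq[n]}\mathrm{Ctrl}_1(F)\ge1-\xi-521\,\varepsilon^2 .$$

The proof is in Appendix B. For small $\varepsilon$ and $d^{3/2}\ll n\le d^2/\log^3d$, every optimum of the random test thus gives control of typical sets. No optimum of any test in (1) does.

## 4 THE SPARSEST FAITHFUL DECOMPOSITION HAS THREE PHASES

We next ask what the minimality objective achieves after control is lost.

**Theorem 2 (Minimum gate count).** *Let $W$ be Hebbian. With high probability:*

*(i) if $n\ll d\sqrt b$, then $1-2\varepsilon^2\le k_B^*\le1$;*

*(ii) if $d\sqrt b\ll n\ll db$, then*
$$c\,\frac{\sqrt{\rho}}{\log\rho}\ \le\ k_B^*\ \le\ K_\varepsilon\sqrt{\rho}\,\log^2d ;$$

*(iii) if $n\gg db$, then $k_B^*=(1-o(1))\,d$.*

*The lower bound in (ii) holds for every $W$ that stores the facts, whenever $n\gg d\sqrt b$.*

The exponent of $k_B^*$ jumps at both thresholds. For example, take $B=d^{0.8}$. The optimum has about one open gate at $n=d^{1.39}$ and $d^{0.205+o(1)}$ open gates at $n=d^{1.41}$. At $n=d^{1.81}$ it has almost $d$.

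The construction for the middle phase shows how a sparse faithful decomposition can mislead. Its gated atoms form a low-rank sketch of the entire memory. On each input, the gates open a random sample of those atoms that happen to favor the correct answer. The result passes the adversarial test with few open gates, yet Theorem 1(ii) shows that it cannot erase typical sets of facts.

**Theorem 3 (Prediction-level obstruction).** *Let $n\gg d$. With high probability, for every $W$ that stores the facts, the control bound of Theorem 1(ii) holds for all prediction-faithful rank-one decompositions with $k\le k_0\ll n$. If $W$ is Hebbian, every prediction-faithful rank-one decomposition has $k\ge d/11$.*

The proofs are in Appendices C and D. The lower bounds in Theorem 2(ii), Theorem 2(iii) and Theorem 3 use only $\sum_ip_i\le k$. They therefore also hold for the penalty $\operatorname{avg}_a\sum_ig_i(a)^\gamma$ with $0<\gamma\le1$.

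## 5 RELATED WORK

**Parameter decomposition.** The closest work is Anonymous (2026), from which we take the control question, the gate count and the coefficient edits. Their leakage lemma bounds the effect of inactive atoms on a single input. Inequality (2) is a global counterpart that covers shared masks. Their obstruction concerns near-optimal decompositions of densely co-active behaviors. Ours applies to all sparse faithful decompositions, on single-behavior inputs.

To our knowledge, the informal observation that a mask adversary can exploit interference between superposed circuits, and the remedy of sharing its sources, are due to Bushnaq et al. (2026). They also describe spurious decompositions that act as lookup tables. Our contribution is to locate the thresholds and to prove that no choice of components avoids them. Sønderbek et al. (2026) show experimentally that sparse gates can coexist with distributed weights.

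**Superposition and memory.** Elhage et al. (2022) introduced toy models of superposition. Hänni et al. (2024) and Adler & Shavit (2024) study how much a layer can compute in superposition. The exponent $3/2$ also appears in the circuit emulation of Hänni et al., for a different quantity. Ivanitskiy et al. (2026) compare random and worst-case feature supports, and Stevinson et al. (2025) relate input attacks to interference.

Linear associative memories are a standard model of factual recall (Nichani et al., 2024). Their storage threshold is $d^2=2n\log n$ (Barnfield et al., 2026; Giorlandino et al., 2026). These works bound what a network can represent. We bound what a faithful decomposition of that network can separate.

**Techniques.** Lemma 1(f) is an instance of the small-ball method (Koltchinskii & Mendelson, 2015). The middle-phase construction combines a low-rank sketch like that of Nichani et al. (2024) with the sum and difference reads of Anonymous (2026).

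## 6 LIMITATIONS AND CONCLUSION

The results are asymptotic and concern one matrix with Gaussian keys and values. Structured embeddings may behave differently. For $B>1$ we measure error in logits or ReLU outputs, and the thresholds for softmax KL remain open. The middle phase is determined only up to logarithms. We study exact suprema and say nothing about the masks or decompositions that gradient descent finds.

Control here means erasing sets of facts. Theorem 1(ii) does not exclude erasing a few. Its restrictions on $k$ and $R$ cannot be dropped. The native atoms with all $n$ gates open are faithful, and unbounded coefficients could amplify negligible copies of them.

Within this model, the strength of the mask test determines how many facts can be separated. Controlling $n$ facts requires each adversarial source to be shared by order $(n/d)^2$ inputs, and beyond order $d^{3/2}$ facts no batch is large enough.

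## A GEOMETRY OF RANDOM FACTS

Besides standard scalar concentration inequalities, we use four results (Vershynin, 2018; Tropp, 2012).

- *Singular values.* An $m\times r$ standard Gaussian matrix with $m\ge r$ has all singular values within $\sqrt r+s$ of $\sqrt m$, except with probability $2e^{-s^2/2}$.
- *Matrix Bernstein.* If $Z_l$ are independent, centered, symmetric $n\times n$ matrices with $\|Z_l\|_{\rm op}\le\mu$ and $\|\sum_l\mathbb EZ_l^2\|_{\rm op}\le v$, then $\|\sum_lZ_l\|_{\rm op}\le K(\sqrt{v\log n}+\mu\log n)$ with probability at least $1-1/n$.
- *VC inequality.* On a class of VC dimension $v$, the expected largest gap between empirical and true probabilities is at most $K\sqrt{v/n}$.
- *Sudakov.* A bounded set $\mathcal Z\subset\mathbb R^n$ has a Euclidean $s$-net of size at most $\exp(K\omega^2/s^2)$, where $\omega=\mathbb E\sup_{z\in\mathcal Z}\zeta\cdot z$ and $\zeta$ is standard Gaussian.

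Write $\bar y=\operatorname{avg}_jy_j$, and let $X_S,Y_S$ denote the rows indexed by $S$.

**Lemma 1 (Geometry).** *Part (a) holds with probability $1-O(n^{-5})$. The other parts hold with probability $1-o(1)$.*

*(a) All entries of $XX^\top-I$ and $YY^\top-I$ have size at most $K\sqrt{\log n/d}$. All singular values of $X$ and $Y$ lie within $2$ of $\sqrt\rho$. Also $|\bar y|\le2/\sqrt n$.*

*(b) The Hebbian weight satisfies $\max_a\|YWx_a-e_a\|_\infty=o(1)$.*

*(c) Every matrix $A$ satisfies $\sum_a(y_a^\top Ax_a)^2\le K\|A\|_F^2$.*

*(d) For every rank-one $A$ and every $g\in[0,1]^n$ with average $p$,*
$$\operatorname{avg}_a g_a|y_a^\top Ax_a|\le K\|A\|_F\Big(\frac1n+\frac{p\log(e/p)}d\Big).$$

*(e) For every $r\ge1$, every $Z$ of rank at most $r$ and every $\tau\in\mathbb R$, the fraction of facts with $y_a^\top Zx_a>\tau$ is within $K\sqrt{r/\rho}$ of the corresponding probability for a fresh pair $(x,y)$.*

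*(f) Suppose $\rho\to\infty$ and fix $\delta>0$. For every matrix $A$ with $d$ columns and every $h\in[0,1]^n$ with average at least $\delta$,*
$$\operatorname{avg}_a h_a|Ax_a|\ge c_\delta\|A\|_F/\sqrt d .$$
*The same holds with $y_a$ in place of $x_a$.*

*Proof.* (a) This follows from Gaussian and chi-square tails and the singular value bound. It implies $|Yy_j|^2\le K\rho$ and $|Xx_j|^2\le K\rho$ for all $j$.

(b) We have
$$y_j^\top Wx_a=(y_j\cdot y_a)|x_a|^2+\sum_{i\ne a}(y_j\cdot y_i)(x_i\cdot x_a).$$
The first term is $\mathbf 1[j=a]+o(1)$. Given $Y$ and $x_a$, the sum is a centered Gaussian with variance at most $|Yy_j|^2|x_a|^2/d\le K\rho/d$. A union bound makes all these sums $O(\sqrt{\rho\log n/d})=o(1)$.

(c) It suffices to bound the operator norm of the Gram matrix with entries $(x_a\cdot x_j)(y_a\cdot y_j)$. Its diagonal is bounded. Its off-diagonal part is $\sum_{l=1}^dD_lPD_l$, where $D_l=\operatorname{diag}(Ye_l)$ and $P$ is $XX^\top$ with its diagonal set to zero.

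Condition on $X$ and on the absolute values of the entries of $Y$. With high probability these entries are all at most $K\sqrt{\log n/d}$. The summands are then independent and centered, with norms at most $K\rho\log n/d$. The matrix $\mathbb E(D_lPD_l)^2$ is diagonal, with entries at most $K\rho(\log n/d)^2$. Matrix Bernstein bounds the sum by
$$K\big(\sqrt{\rho\log^3n/d}+\rho\log^2n/d\big)\le K.$$

(d) Apply the singular value bound, with deviation $2\sqrt{s\log(en/s)}$, to each of the at most $(en/s)^s$ sets $S$ of size $s$. Since $\sum_{s=1}^n(en/s)^{-s}=o(1)$, all sets satisfy
$$\|X_S\|_{\rm op}\|Y_S\|_{\rm op}\le K\big(1+s\log(en/s)/d\big).$$
For unit $u,v$, the sum $\sum_ag_a|y_a\cdot u||x_a\cdot v|$ is at most the sum of the $s=\lceil pn\rceil$ largest unweighted terms. Cauchy–Schwarz bounds this by the display. Finally, $s\log(en/s)\le pn\log(e/p)+\log(en)$.

(e) Write $Z=UV^\top$. The event is one quadratic inequality in $2rd+1$ real parameters, so the class has VC dimension $O(rd)$ (Goldberg & Jerrum, 1995). The VC inequality and bounded differences give the claim except with probability $e^{-2rd}$. Sum over $r$.

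(f) Slabs have VC dimension $O(d)$. Hence, for all unit $v$ simultaneously, at most a $\delta/2$ fraction of the keys have $|x_a\cdot v|\le\delta/(4\sqrt d)$. This gives $\operatorname{avg}_ah_a|x_a\cdot v|\ge\delta^2/(8\sqrt d)$. If $A$ has rows $v_l$, the triangle inequality gives
$$\operatorname{avg}_ah_a|Ax_a|\ge\Big(\sum_l\big(\operatorname{avg}_ah_a|x_a\cdot v_l|\big)^2\Big)^{1/2},$$
and the claim follows. □

Appendices B and C work on these events. We also use the seminorm
$$N(t)=\big(\operatorname{avg}_a\|Y\Delta_a(t)\|_\infty^2\big)^{1/2},\qquad t\in\mathbb R^C .$$
Exchanging supremum and expectation in (1) shows that $N(t)\le L_B$ on $[0,1]^C$.

## B PROOF OF THE CONTROL THRESHOLD

*Proof idea.* Every atom acts on most facts, by an amount proportional to its norm. An adversary can align the actions of closed atoms, so their total norm is bounded. Atoms of small total norm, together with a few frequently open atoms, cannot realize enough patterns of erasure. In the other direction, an atom that alone produces a fact's answer cannot alone produce a different answer.

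Put $\tilde y_j=y_j-\bar y$ and $\psi(z)=\max_j\tilde y_j\cdot z$. Define the one-sided error
$$H_B=\mathbb E_S\sup_{t\in[0,1]^C}\operatorname{avg}_{a\in S}\psi(-\Delta_a(t)).$$
Since $0\le\psi(z)\le2\|Yz\|_\infty$, we have $H_B\le2L_B$. The vectors $\tilde y_j$ sum to zero. So if $\rho\to\infty$, Lemma 1(a) and (f) give
$$\operatorname{avg}_j[\tilde y_j\cdot z]_+=\tfrac12\operatorname{avg}_j|\tilde y_j\cdot z|\ge c|z|/\sqrt d\qquad\text{for all }z. \tag{3}$$

**Lemma 2 (Norm budget).** *Let $\rho\to\infty$, fix $\delta>0$, and let $I=\{i:p_i\le1-\delta\}$. For atoms of any rank,*
$$\sum_{i\in I}\|A_i\|_F\le K_\delta H_B\,d\sqrt b,\qquad\sum_{i\in I}\|A_i\|_F^2\le K_\delta L_B^2\,d^2 .$$

*Proof.* Write $\Lambda=\sum_{i\in I}\|A_i\|_F$.

*Step 1: an attack on the batch.* Fix $S$. Draw independent uniform labels $j(a)$ for $a\in S$, and set
$$Z_{ai}=-h_i(a)\,\tilde y_{j(a)}^\top A_ix_a.$$
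Choosing each $t_i\in\{0,1\}$ according to the sign of $\sum_aZ_{ai}$ gives
$$\sup_t\sum_{a\in S}\psi(-\Delta_a(t))\ge\sum_i\Big[\sum_{a\in S}Z_{ai}\Big]_+ .$$
For fixed $i$, the $Z_{ai}$ are independent and centered. Symmetrization, Khintchine's inequality and Cauchy–Schwarz give
$$\mathbb E\Big[\sum_aZ_{ai}\Big]_+\ge c\,\mathbb E\Big(\sum_aZ_{ai}^2\Big)^{1/2}\ge\frac c{\sqrt B}\sum_a\mathbb E|Z_{ai}| .$$
By (3), $\mathbb E|Z_{ai}|\ge c\,h_i(a)|A_ix_a|/\sqrt d$. Divide by $B$, average over $S$, and apply Lemma 1(f). This yields $H_B\ge c_\delta\Lambda/(d\sqrt B)$.

*Step 2: an attack on a half-space.* For $\zeta\sim N(0,I_d)$, put
$$q_i(\zeta)=\operatorname{avg}_ah_i(a)\,\mathbf 1[\zeta\cdot x_a>0]\,x_a .$$
Because $\psi\ge0$, every $t$, $j$ and $\zeta$ satisfy
$$H_B\ge\operatorname{avg}_a\psi(-\Delta_a(t))\ge-\sum_it_i\,\tilde y_j^\top A_iq_i(\zeta).$$
Maximize over $t$, average over $j$ using (3), and take the expectation over $\zeta$. We obtain
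$$H_B\ge\frac c{\sqrt d}\sum_i\mathbb E|A_iq_i(\zeta)|. \tag{4}$$

For a unit vector $v$, Grothendieck's identity gives
$$\mathbb E\big[\operatorname{sgn}(\zeta\cdot v)\,\mathbf 1[\zeta\cdot x>0]\big]=\pi^{-1}\arcsin(v\cdot x/|x|).$$
Since $s\arcsin s\ge s^2$, every $i\in I$ satisfies
$$\mathbb E|v\cdot q_i|\ge\mathbb E\big[\operatorname{sgn}(\zeta\cdot v)\,v\cdot q_i\big]\ge\operatorname{avg}_ah_i(a)\frac{(v\cdot x_a)^2}{\pi|x_a|}\ge\frac{c_\delta}d .$$
The last inequality uses Cauchy–Schwarz and Lemma 1(f). Apply this to each row of $A_i$ and use Jensen's inequality to get $\mathbb E|A_iq_i|\ge c_\delta\|A_i\|_F/d$. Then (4) gives $H_B\ge c_\delta\Lambda/d^{3/2}$. Together with Step 1, this proves the first bound.

*Step 3: random signs.* A sign vector $\sigma$ is a difference of two sources, so $N(\sigma)\le2L_B$. Averaging over uniform signs and over labels gives
$$4L_B^2\ge\sum_i\operatorname{avg}_{a,j}\big(h_i(a)\,y_j^\top A_ix_a\big)^2\ge\sum_i\big(\operatorname{avg}_{a,j}h_i(a)|y_j^\top A_ix_a|\big)^2 .$$
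Apply Lemma 1(f) first to the values and then to the keys. Each term with $i\in I$ is at least $c_\delta\|A_i\|_F^2/d^2$. □

**Lemma 3 (Few erasure patterns).** *Fix $R,\eta>0$. Suppose a set $I$ contains all but $o(n)$ atoms and $\sum_{i\in I}\|A_i\|_F=o(n)$. Then $\mathrm{Ctrl}_R(F)\le1/2+\eta$ for all but a fraction $e^{-c_\eta n}$ of the sets $F$.*

*Proof.* Let $M_i=(y_a^\top A_ix_a)_a$ and $s=(y_a^\top Wx_a)_a$. After an edit, the vector of correct-answer logits is $s-v-z$, where
$$v\in V=\operatorname{span}\{M_i:i\notin I\},\qquad z\in\mathcal Z=\Big\{\sum_{i\in I}w_iM_i:|w_i|\le R\Big\}.$$
Here $r=\dim V=o(n)$. By Lemma 1(c), the Gaussian width of $\mathcal Z$ is at most $R\sum_{i\in I}|M_i|=o(n)$. Choose $\alpha>0$ with $\alpha+36\alpha^2\le\eta$. Sudakov's inequality gives an $\alpha\sqrt n$-net of $\mathcal Z$ of size $e^{o(n)}$.

For a net point $z'$ and $v\in V$, let
$$P(v,z')=\{a:s_a-v_a-z'_a>1/2\}.$$
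A family of $n$ affine functions on $\mathbb R^r$ has at most $\sum_{l\le r}\binom nl=e^{o(n)}$ positivity patterns. There are therefore $e^{o(n)}$ sets $P(v,z')$ in total.

Given an edit, take a net point $z'$ within $\alpha\sqrt n$ of its $z$. All but $36\alpha^2n$ facts have $|z_a-z'_a|<1/6$. Among these, preserved facts lie in $P(v,z')$ and erased facts lie outside it. The fraction handled is thus at most $36\alpha^2$ plus the fraction of facts on which $P(v,z')$ agrees with $[n]\setminus F$.

For a fixed set $P$ and uniform $F$, this agreement exceeds $1/2+\alpha$ with probability at most $e^{-2\alpha^2n}$, by Hoeffding's inequality. A union bound over the $e^{o(n)}$ sets completes the proof. □

*Proof of Theorem 1(ii).* Let $I=\{i:p_i\le1/2\}$. At most $2k=o(n)$ atoms lie outside $I$. Lemma 2 gives (2), whose right side is $o(n)$. Apply Lemma 3. Neither lemma uses the rank or the sum of the atoms. □

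**Remark 1 (ReLU outputs).** Let $\rho\to\infty$. By (3) and Lemma 1(a), $\psi(z)\ge2|\bar y\cdot z|$. Hence
$$\max_jy_j\cdot z\ge\psi(z)/2\ge0\qquad\text{for all }z. \tag{5}$$
Suppose $W$ stores the facts and each logit $\ell$ is output as $[\ell-\vartheta]_+$, with $\vartheta$ fixed. An output error of size $e$ lets a logit rise by at most $e+K_\vartheta$. By (5), bounded output error in (1) implies $H_B=O(1)$. This is all that the preceding proof needs.

**Lemma 4 (One gate identifies one fact).** *Let $W$ store the facts. Every decomposition has $k\ge1-2N(\mathbf 1)^2$. If $k\le1+\xi$, there are a set $G$ of facts and an injection $a\mapsto i(a)$ from $G$ to the atoms with the following property. For every $F$, any edit with $w_{i(a)}=\mathbf 1[a\in F]$ on $G$ handles a fraction at least*
$$1-\xi-83N(\mathbf 1)^2-21N(w)^2 .$$

*Proof.* We have $\Delta_a(\mathbf 1)=Wx_a-\sum_ig_i(a)A_ix_a$. A fact with no open gate therefore has $\|Y\Delta_a(\mathbf 1)\|_\infty\ge8/9$. Such facts form a fraction $f_0\le2N(\mathbf 1)^2$. If $f_2$ is the fraction with two or more open gates, then $k\ge1-f_0+f_2$. This proves the first claim and gives $f_2\le\xi+f_0$.

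Let $G$ consist of the facts with exactly one open gate $i(a)$ and with $\|Y\Delta_a(\mathbf 1)\|_\infty\le1/9$. By Markov's inequality, $G$ omits a fraction at most $\xi+83N(\mathbf 1)^2$.

Write $A_i=u_iv_i^\top$. For $a\in G$, a scalar multiple of $Yu_{i(a)}$ lies within $2/9$ of $e_a$ in the sup norm. So $a$ is the unique coordinate of $Yu_{i(a)}$ of largest magnitude. Thus $i(\cdot)$ is injective.

For $a\in G$,
$$W'x_a=Wx_a-\Delta_a(w)-\mathbf 1[a\in F]\big(Wx_a-\Delta_a(\mathbf 1)\big).$$
Hence $a$ is handled whenever $\|Y\Delta_a(w)\|_\infty\le2/9$. This fails on a fraction at most $21N(w)^2$. □

*Proof of Theorem 1(i) and Theorem 2(i).* In Lemma 4, set all unspecified coefficients to zero. Then $w\in[0,1]^C$, so $N(w)\le\varepsilon$ and $N(\mathbf 1)\le\varepsilon$. This gives the control bound and $k_B^*\ge1-2\varepsilon^2$. Appendix D shows that the native decomposition is $B$-faithful. □

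*Proof of Proposition 1.* For the native decomposition, Lemma 1(a) and (b) give $\max_a\|Y\Delta_a(\mathbf 1)\|_\infty=o(1)$. Coordinate $j$ of $Y\Delta_a(t-\frac12\mathbf 1)$ is subgaussian with variance proxy
$$\sum_{i\ne a}(y_j\cdot y_i)^2(x_i\cdot x_a)^2\le K\rho\log n/d .$$
Taking the maximum over $j$ gives $L_{\rm rand}^2\le o(1)+K\rho\log^2n/d=o(1)$.

Now take any decomposition with $L_{\rm rand}\le\varepsilon$. Jensen's inequality gives $N(\frac12\mathbf 1)\le\varepsilon$. In Lemma 4, let $F$ be uniform and set the unspecified coefficients to $1/2$. Then $w$ has the law of $2\mathbb E[t\mid\mathcal F]-\frac12\mathbf 1$, where $\mathcal F$ records the indicators $\mathbf 1[t_{i(a)}>1/2]$ for $a\in G$. Conditional Jensen gives $(\mathbb EN(w)^2)^{1/2}\le3\varepsilon$. The constant is $83\cdot4+21\cdot9=521$. □

## C LOWER BOUNDS ON THE GATE COUNT

*Proof idea.* In the dense phase, the norm budget is smaller than the nuclear norm of $W$, so frequently open atoms must supply almost all of its rank. In the middle phase, rarely open atoms contribute little to the correct logits. The remaining atoms must then store the facts without gates, which takes rank of order $\rho$.

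**Lemma 5 (Distance to low rank).** *Let $\rho\to\infty$ and fix $\delta\in(0,1/2)$. With high probability, the Hebbian weight has nuclear distance at least $c\delta^2d\sqrt\rho$ from every matrix of rank at most $(1-2\delta)d$.*

*Proof.* Write $X=O(X^\top X)^{1/2}$, where $O$ has orthonormal columns. Then $W=Z(X^\top X)^{1/2}$, where $Z=Y^\top O$ is a $d\times d$ matrix of independent $N(0,1/d)$ entries. Let $m=\lfloor(1-\delta)d\rfloor$. The first $m$ columns of $Z$ have least singular value at least $\delta/3$ with high probability. Thus $\sigma_m(W)\ge(\sqrt\rho-2)\delta/3$. The nuclear distance to rank $r$ is $\sum_{l>r}\sigma_l(W)$, and at least $\delta d-1$ of these terms have $l\le m$. □

*Proof of Theorem 2(iii).* A rank-one atom has equal nuclear and Frobenius norms. By Lemma 2, the atoms with $p_i\le1-\delta$ sum to a matrix of nuclear norm at most $K_\delta d\sqrt b\ll d\sqrt\rho$. By Lemma 5, more than $(1-2\delta)d$ atoms remain. Hence $k\ge(1-\delta)(1-2\delta)d$ for every fixed $\delta$. □

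*Proof of the lower bound in Theorem 2(ii).* Suppose $k\le\alpha\sqrt\rho/\log\rho$ for a small absolute constant $\alpha$. Let
$$\tau=\frac1{\sqrt\rho\,\log\rho},\qquad I=\{i:p_i\le\tau\},\qquad Z=\sum_{i\notin I}A_i.$$
Then $\operatorname{rank}Z\le k/\tau\le\alpha\rho$, and
$$(W-Z)x_a=\Delta_a(\mathbf 1_I)+\sum_{i\in I}g_i(a)A_ix_a .$$
The function $p\log^2(e/p)$ is increasing on $[0,\tau]$, so
$$\sum_{i\in I}p_i^2\log^2(e/p_i)\le k\tau\log^2(e/\tau)\le4\alpha .$$
Combine Lemma 1(d), Cauchy–Schwarz, and both bounds of Lemma 2 with $\delta=1/2$:
$$\begin{aligned}\operatorname{avg}_a|y_a^\top(W-Z)x_a|&\le\varepsilon+\frac Kn\sum_{i\in I}\|A_i\|_F+\frac{K\sqrt\alpha}d\Big(\sum_{i\in I}\|A_i\|_F^2\Big)^{1/2}\\&\le\varepsilon+o(1)+K\sqrt\alpha .\end{aligned}$$
For small $\alpha$ this is at most $1/5$. Since $y_a^\top Wx_a\ge8/9$, Markov's inequality gives $y_a^\top Zx_a>0$ for more than $3/4$ of the facts. By symmetry and Lemma 1(e), that fraction is at most $1/2+K\sqrt\alpha$. For small $\alpha$ this is a contradiction. □

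*Proof of Theorem 3.* Let $G$ be the set of facts whose top prediction survives every mask. By (5), a largest logit is nonnegative. Thus $y_a\cdot\Delta_a(t)\le y_a^\top Wx_a\le10/9$ for $a\in G$ and every source $t$. Maximizing over $t$ gives
$$\sum_ih_i(a)[y_a^\top A_ix_a]_+\le10/9\qquad(a\in G). \tag{6}$$
By Lemma 1(e) with $r=1$, every nonzero atom satisfies $y_a^\top A_ix_a>c\|A_i\|_F/d$ on a fraction at least $0.45$ of the facts. If $p_i\le1/10$, it follows that
$$\operatorname{avg}_a\mathbf 1[a\in G]\,h_i(a)[y_a^\top A_ix_a]_+\ge(0.45-0.25-0.1)\,c\|A_i\|_F/d .$$
By (6), these atoms have total norm at most $Kd=o(n)$. At most $10k$ other atoms exist. Lemma 3 gives the control bound. For the Hebbian weight, Lemma 5 gives $10k\ge(1-o(1))d$. □

## D FAITHFUL CONSTRUCTIONS

**Reduction to one batch.** The error $L_B$ is nonincreasing in $B$, because a batch average is the mean of the averages over its smaller sub-batches. We may therefore work at any size $B_0\le B$.

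Fix a batch $S$ of size $B_0$. For a label map $j:S\to[n]$ and a unit vector $\theta\in\mathbb R^S$, put
$$U(j,\theta)=\sum_i\Big|\sum_{a\in S}\theta_ah_i(a)\,y_{j(a)}^\top A_ix_a\Big| .$$
Restrict $\theta$ to a $1/2$-net of the sphere. There are then at most $(5n)^{B_0}$ pairs $(j,\theta)$, and every source satisfies
$$\Big(\sum_{a\in S}\|Y\Delta_a(t)\|_\infty^2\Big)^{1/2}\le2\max_{j,\theta}U(j,\theta).$$
For both constructions we prove that, for each fixed $S$,
$$\max_{j,\theta}U(j,\theta)\le\varepsilon\sqrt{B_0}/4\quad\text{with probability }1-O(n^{-5}). \tag{7}$$

This suffices. By Markov's inequality, with high probability at most an $n^{-4}$ fraction of batches violate the bound in (7). On the event of Lemma 1(a), both constructions have $\sum_i\|A_i\|_F\le Kn$, so a violating batch has squared error at most $Kn^2$. Hence $L_{B_0}^2\le\varepsilon^2/4+o(1)$.

We set $u=10B_0\log n$. A failure probability of $e^{-u}$ per pair $(j,\theta)$ then survives the union bound.

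**The native decomposition when $\rho\ll\sqrt b$.** Take $B_0=\lceil K_1\rho^2/\varepsilon^2\rceil$ for a large absolute constant $K_1$. Then $B_0\le B$ and $B_0=o(d)$. With probability $1-O(n^{-5})$, the matrix $Y$ satisfies Lemma 1(a), both $\|X_S\|_{\rm op}$ and $\|Y_S\|_{\rm op}$ are at most $3$, and
$$\max_{a\in S}\sum_{i\in S\setminus\{a\}}(x_i\cdot x_a)^2\le K(B_0+\log n)/d=o(1).$$
Condition on such $Y$ and $X_S$. By Cauchy–Schwarz, the atoms $i\in S$ contribute to $U$ at most
$$\sum_{a\in S}|\theta_a|\,|Y_Sy_{j(a)}|\cdot o(1)=o(\sqrt{B_0}).$$

The other atoms contribute $\sum_{i\notin S}|x_i\cdot q_i|$, where $q_i=\sum_{a\in S}\theta_a(y_{j(a)}\cdot y_i)x_a$. These vectors satisfy
$$\sum_i|q_i|^2\le9\sum_a\theta_a^2|Yy_{j(a)}|^2\le K\rho .$$
The contribution therefore has mean at most $\sqrt{Kn\rho/d}\le K\rho$. It is $K\sqrt{\rho/d}$-Lipschitz in the independent standard Gaussian vectors $\sqrt d\,x_i$, $i\notin S$. By Gaussian concentration, except with probability $e^{-u}$ it is at most
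$$K\rho+K\sqrt{u\rho/d}=K\rho+o(\sqrt{B_0}).$$
For large $K_1$ this proves (7). □

**The sketch decomposition when $\sqrt b\ll\rho\ll b$.** For large absolute constants $K_1,K_2$, take
$$B_0=\lceil K_1\rho/\varepsilon^2\rceil,\qquad r=\lceil K_2B_0\log^2n/\varepsilon^2\rceil,\qquad p=\pi/\sqrt\rho .$$
Then $\rho\to\infty$, $B_0\le B$ and $u\le r=o(d)$.

*Step 1: atoms.* Partition the $d$ coordinates into $r$ nonempty blocks of size at most $2d/r$. In a block $J$ of size $m$, choose a coordinate $l$. Use one *leading* atom $m\,We_le_l^\top$, and the *paired* atoms
$$\tfrac12W(e_{l'}\pm e_l)(e_{l'}\mp e_l)^\top,\qquad l'\in J\setminus\{l\}.$$
The two atoms for $l'$ sum to $W(e_{l'}e_{l'}^\top-e_le_l^\top)$. So the block sums to $W\sum_{l'\in J}e_{l'}e_{l'}^\top$, and all atoms sum to $W$. Their total norm is at most $3d\|W\|_{\rm op}\le Kn$.

*Step 2: gates.* Paired atoms are always closed. For the leading atom of a block, put
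$$z=\sqrt d\,Xe_l,\qquad\gamma_j=Yy_j,\qquad\omega_j=\gamma_j\cdot z/|\gamma_j| .$$
This atom contributes $(m/d)\,z_a|\gamma_j|\omega_j$ to logit $j$ on fact $a$. Give it the gate
$$g(a)=\beta_a\,\mathbf 1[z_a\omega_a>0],$$
where the $\beta_a$ are Bernoulli$(p)$, independent of the data and across facts and blocks. With high probability,
$$k\le2rp\le K_\varepsilon\sqrt\rho\,\log^2d.$$

Condition on a matrix $Y$ satisfying Lemma 1(a). Distinct blocks now use independent randomness. Since $Y^\top Y/\rho\to I$ in operator norm, $|\gamma_j|=(1+o(1))\sqrt\rho$. The variables $z_1,\dots,z_n,\omega_1,\dots,\omega_n$ are jointly Gaussian with unit variances. Their pairwise correlations are uniformly $o(1)$, because the $z_a$ are independent and
$$\mathbb Ez_a\omega_j=\frac{y_a\cdot y_j}{|\gamma_j|},\qquad\mathbb E\omega_j\omega_{j'}=\frac{y_j^\top Y^\top Yy_{j'}}{|\gamma_j||\gamma_{j'}|}.$$

*Step 3: the mean of one block.* Fix $(j,\theta)$ and let $\Gamma=\sum_{a\in S}\theta_a\gamma_{j(a)}e_a^\top$. Then $\|\Gamma\|_F\le K\sqrt\rho$.

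A paired atom contributes $|z'^\top\Gamma z''|/d$ to $U$. Here $z'$ and $z''$ are independent standard Gaussian vectors, because $e_{l'}+e_l$ is orthogonal to $e_{l'}-e_l$. A centered Gaussian quadratic form has subexponential norm at most $K$ times the Frobenius norm of its matrix. So the paired atoms of one block together have subexponential norm at most $K\sqrt\rho/r$.

The leading atom contributes at most $2|Q|/r$, where
$$Q=z^\top\Gamma z-\sum_a\theta_a\beta_a\phi_a,\qquad\phi_a=\mathbf 1[z_a\omega_a>0]\,z_a|\gamma_{j(a)}|\omega_{j(a)} .$$
With $T_a=p\phi_a-\mathbf 1[j(a)=a]$, split
$$Q=\Big(z^\top\Gamma z-\sum_a\theta_a\mathbf 1[j(a)=a]\Big)-\sum_a\theta_a(\beta_a-p)\phi_a-\sum_a\theta_aT_a .$$
Since $\operatorname{tr}\Gamma=\sum_a\theta_a\,y_a\cdot y_{j(a)}$, the first term has $L^2$ norm at most $K\sqrt\rho+o(\sqrt{B_0})$. The second has orthogonal summands and $L^2$ norm at most $K\sqrt\rho$.

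For the third term we claim that, uniformly,
$$\mathbb ET_aT_{a'}=o(1)\quad\text{whenever }\{a,j(a)\}\ne\{a',j(a')\}. \tag{8}$$
The product involves at most six distinct Gaussian variables. By Step 2, their joint law tends to the independent law in total variation, and $p|\gamma_j|\to\pi$. The $T_a$ have bounded fourth moments. It therefore suffices to show that the expectation is zero for independent variables with $p|\gamma_j|=\pi$. There are two cases.

- Suppose $j(a)=a$ and $j(a')=a'$. The two factors are independent. They are centered because $\mathbb E[z_a\omega_a]_+=1/\pi$.
- Otherwise, by symmetry, suppose $j(a)\ne a$. The flip $(z_s,\omega_s)\mapsto-(z_s,\omega_s)$ negates $T_a$ for both $s=a$ and $s=j(a)$. At least one of these two flips leaves $T_{a'}$ unchanged, so the expectation vanishes.

This proves (8). Each $a$ has at most one partner $a'\ne a$ that (8) does not cover. Hence $\mathbb E(\sum_a\theta_aT_a)^2\le K+o(B_0)$. The mean contribution of a block to $U$ is therefore at most
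$$\big(K\sqrt\rho+o(\sqrt{B_0})\big)/r .$$

*Step 4: concentration across blocks.* In each block, let $\Omega$ be the event $\max_j|\omega_j|\le K\sqrt{\log n}$. It does not depend on $(j,\theta)$, and it holds in all blocks with probability $1-O(n^{-5})$. On $\Omega$,
$$\Big|\sum_a\theta_a\beta_a\phi_a\Big|\le K\sqrt{\rho\log n}\,\sum_a|\theta_a|\beta_a|z_a| .$$
The last sum has independent terms and subgaussian norm at most $K(p\sqrt{B_0}+1)\le K\sqrt{B_0/\rho}$. Also, $z^\top\Gamma z$ has subexponential norm at most $K\sqrt{B_0}$.

The block contributions, each multiplied by its indicator $\mathbf 1_\Omega$, are thus independent with subexponential norm at most $K\sqrt{B_0\log n}/r$. Since $u\le r$, Bernstein's inequality bounds their sum, except with probability $e^{-u}$, by
$$K\sqrt\rho+o(\sqrt{B_0})+K\sqrt{B_0\log n}\,\sqrt{u/r}.$$
For large $K_1$ and $K_2$ this is at most $\varepsilon\sqrt{B_0}/4$. This proves (7), and with it the upper bound in Theorem 2(ii). □
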